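# Limits on the Accuracy of Genie-Aided Bounds for the Binary Deletion Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fertonani and Duman derived four genie-aided upper bounds on the capacity $C$ of the binary deletion channel with deletion probability $d$. The bounds are computed from blocks of at most $L$ bits, and we study how much can be gained by increasing $L$. The best upper bound that they give on $\lim_{d\to1}C/(1-d)$, over all choices of their parameters, exceeds this limit by $\Theta(\sqrt{\log L/L})$. When $1-d\le L^{-1/3}$ and $(1-d)L\to\infty$, the gap between the fourth bound and $C$ is asymptotic to the entropy per bit of the side information. For every fixed $0<d<1$, the third and fourth bounds exceed $C$ by at least $(\log\log L-O(1))/L$.

## I. Introduction

The binary deletion channel drops each input bit independently with probability $d\in(0,1)$ and delivers the survivors in order. We write $p=1-d$ and take logarithms to base two. Let $F(L)$ be the largest mutual information between an input of $L$ bits and its output. By Dobrushin's theorem [1], the capacity is

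$$C=\lim_{L\to\infty}F(L)/L .$$

The capacity per received bit, $c(p)=C/p$, is nondecreasing in $p$ [5]. Its limit as $p\to0$ is denoted by $c_*$.

Mitzenmacher and Drinea [2] proved that $c_*\ge0.1185$ by a comparison with a repetition channel. This approach was developed further in [6] and [10].

On the converse side, Fertonani and Duman [3] introduced four upper bounds, $C_1^*,C_2^*,C_3,C_4$. Each is based on a genie that cuts the transmission into blocks. In particular $C_4=F(L)/L\le C_3$, and

$$LC\le F(L)\le LC+H(V),\qquad H(V)\le\tfrac12\log(pL+1)+3, \tag{1}$$

where $V\sim\mathrm{Bin}(L,p)$ is the output length revealed by the genie. With $L=17$ they obtained $c_*\le0.49$, which Dalai [4] lowered to $0.4143$. Longer blocks gave $0.3745$ at $L=28$ [6] and $0.3578$ at $L=31$ [7]. Different converse methods have since given $1/4$ [8] and $0.2218$ [9].

Inequality (1) guarantees a speed of convergence, and a similar guarantee for uniform inputs appears in [11]. We know of no published lower bound on the order of the error, either at fixed $d$ or as $d\to1$. This paper gives three.

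1. For every fixed $d$, $L(C_4-C)\ge\log\log L-O(1)$.
2. If $p\le L^{-1/3}$ and $pL\ge4$, then $L(C_4-C)=H(V)-O(\log\log pL)$. The upper estimate in (1) is therefore sharp in this range.
3. With blocks of at most $L$ bits, the best estimate of $c_*$ given by the four bounds has error $\Theta(\sqrt{\log L/L})$.

The results are asymptotic and give no new numerical bound on $C$.

Section II studies a capacity-achieving stationary input. Sections III, IV, and V modify this input to prove the three results. Section VI discusses them, and Section VII concludes.

## II. A Useful Auxiliary Input

The letters $K$ and $a$ denote positive absolute constants, which may change from line to line. The concentration inequalities we use can be found in [13]. For an integer random variable $W$ and $0<t\le1$, comparison with the weights $t(1+t|j|)^{-2}/3$ gives

$$H(W)\le\log(3/t)+2E\log(1+t|W|). \tag{2}$$

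If one of two binary strings $A,B$ is always a prefix of the other, describing the length difference and the missing bits gives

$$H(A|B)\le2E\big||A|-|B|\big|+2. \tag{3}$$

Let $X=X_1X_2\cdots$ be a stationary input. Let $\omega$ be an independent IID Bernoulli($p$) sequence whose ones mark the survivors. We use the following notation:

- $M(n)=\omega_1+\dots+\omega_n$, and $T_j$ is the position of the $j$-th survivor, with $T_0=0$;
- $Y_j=X_{T_j}$ is the output process, which is stationary;
- $Y^{[n]}=Y_1^{M(n)}$ is the output of the first $n$ bits, and $I_n=I(X;Y^{[n]})$.

The sequence $I_n$ is subadditive. The information rate is thus $\inf_n I_n/n$, an upper semicontinuous function on the compact set of stationary laws. Its supremum is $C$ (see [1] or [9, Lemma 4.1]). We choose $X$ to be a maximizer, so that

$$nC\le I_n\le F(n)\quad\text{for all }n. \tag{4}$$

The entropies $H(Y^{[n]})$ and $H(Y^{[n]}|X)$ are also subadditive. Call their rates $\beta$ and $\gamma$, so that $C=\beta-\gamma$. By (3), $H(Y_1^m)$ and $H(Y_1^m|X)$ have rates $\beta/p$ and $\gamma/p$.

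The main property of $X$ is that input and output can be aligned to within a bounded number of received bits. Alignment of uniformly random strings is familiar from trace reconstruction [12]. Here the law of $X$ is unknown, and alignment must be deduced from (4).

The distance between two strings is the least number of insertions and deletions turning one into the other. For inputs $u,v$, let $\rho(u,v)$ be the least expected distance between their outputs over all couplings. The function $\rho$ satisfies the triangle inequality and is subadditive under concatenation.

*Lemma 1:* There are absolute constants $k$ and $\epsilon\in(0,1/2)$ with the following property. Let $s=pb\ge1$, and let a random input $U$ consist of blocks $U^1,\dots,U^k$ of $b$ bits. If $\rho(U^j,U^{j+1})\le8\epsilon s$ always holds for all $j<k$, then the mutual information between $U$ and its output is at most $kbC/2$.

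*Proof:* Fix a small $\delta>0$. Cut $U^1$ into cells of length $r=\lceil\delta/(4p)\rceil\le b$, the last possibly shorter. There are at most $2b/r\le8s/\delta$ cells.

First sort each cell, letting every bit keep its survival indicator. If $j$ bits of a cell survive, its output moves by at most $2j(j-1)$. The total cost in $\rho$ is at most $2(r-1)p^2b\le\delta s/2$.

Next round the number of ones in each cell down to a multiple of $\lceil\delta r/8\rceil$, keeping the cell sorted. At most $\delta b/4$ bits change, at a further cost of at most $\delta s/2$. The resulting string $\bar U$ satisfies

$$\rho(U^1,\bar U)\le\delta s,\qquad H(\bar U)\le(8s/\delta)\log(9/\delta).$$

Set $\epsilon=\delta/(8k)$. Then $\rho(U^j,\bar U)\le2\delta s$ for all $j$. Given $U$, we can therefore couple its output $A$ with the output $B$ of $k$ copies of $\bar U$, at expected distance at most $2\delta ks$.

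Describe $A$ from $B$ by an edit script. Assign probability $1-4\delta$ to "keep", and $\delta$ to each of "delete", "insert 0", "insert 1", and "stop". This bounds $H(A|B)$, and

$$I(U;A)\le I(U;B)+H(A|B)\le\frac{8s}{\delta}\log\frac9\delta+ks\log\frac1{1-4\delta}+(2\delta ks+1)\log\frac1\delta .$$

Choosing $\delta$ small and then $k$ large makes this at most $ksc_*/2\le kbC/2$. ∎

*Lemma 2:* Let $n\le N\le\infty$, with $n$ finite. Let $\omega'$ be a conditionally independent copy of $\omega$ given $(X,Y^{[N]})$, with counting function $M'$. For all $s\ge1$,

$$P\big(|M(n)-M'(n)|\ge s\big)\le Ks^{-1/2}. \tag{5}$$

*Proof:* The pair $(X,\omega')$ has the same law as $(X,\omega)$ and gives the same string $Y^{[N]}$. We show that, whenever $s=pb\ge1$ with $b$ an integer,

$$P\big(|M(n)-M'(n)-s|\le\epsilon s\big)\le Ks^{-1/2}. \tag{6}$$

For large $s$, the half-line $[s,\infty)$ is covered by intervals $[(1-\epsilon)s_i,(1+\epsilon)s_i]$ with geometrically increasing $s_i\in p\mathbb Z$. Hence (6) and symmetry imply (5).

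If $n<kb$, Chebyshev's inequality gives (6) directly. Otherwise put $n_j=n-jb$, and let $U^j$ be the part of $X$ on $(n_j,n_{j-1}]$, for $1\le j\le k$. Except with probability $K/s$, we have $|M(n_j)-M(n)+js|\le\epsilon s$ for all $j\le k$, and likewise for $M'$. On the event in (6), this gives

$$|M(n_{j+1})-M'(n_j)|\le3\epsilon s,\qquad0\le j<k.$$

The $\omega$-output of $U^{j+1}$ and the $\omega'$-output of $U^j$ are substrings of the same string. Their distance is therefore at most $6\epsilon s$.

By Kantorovich–Rubinstein duality, there is a 1-Lipschitz function $\phi_j$, depending only on $X$, whose means on the outputs of $U^j$ and $U^{j+1}$ differ by $\rho(U^j,U^{j+1})$. Given $X$, the Efron–Stein inequality bounds the variance of $\phi_j$ on either output by $s$. Except with probability $K/s$, all these values are within $\epsilon s$ of their means. Outside the exceptional events, the event in (6) thus implies

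$$\rho(U^j,U^{j+1})\le8\epsilon s\quad\text{for all }j<k.$$

This condition concerns only the input window. Let $\pi$ be its probability. Conditioning on its indicator and applying (4) and Lemma 1, we obtain

$$kbC\le1+\pi kbC/2+(1-\pi)F(kb).$$

By (1), $\pi\le K\log(s+1)/s$, which proves (6). ∎

*Lemma 3:* For all $n,m\ge1$,

$$H(Y^{[n]}|X)\le n\gamma+K, \tag{7}$$

$$H(Y_1^m,T_m|X)\le m\gamma/p+\log(1/p)+K. \tag{8}$$

*Proof:* By (2) and Lemma 2,

$$2H(Y^{[n]}|X)-H(Y^{[2n]}|X)=H(M(n)|X,Y^{[2n]})\le H(M(n)-M'(n))\le K.$$

Iterating over $n,2n,4n,\dots$ proves (7).

For (8), stationarity and the chain rule give

$$H(Y_1^m,T_m|X)+H(Y_1^j|X)=H(Y_1^{m+j}|X)+H(T_m|X,Y_1^{m+j}).$$

Taking the Cesàro limit in $j$ yields $H(Y_1^m,T_m|X)=m\gamma/p+e_m$, where $e_m=H(T_m|X,Y)$. Moreover,

$$e_m=H(T_{i+m}|X,Y,T_i)\le e_{i+m}.$$

It is therefore enough to bound the averages $J^{-1}\sum_{i\le J}e_i$.

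Take $\omega'$ from Lemma 2 with $N=\infty$, and let $T_i'$ be its survivor positions. Divide the input into cells of length $r=\lceil1/p\rceil$, and let $s\ge1$ be an integer. If $T_i\in(n-r,n]$ and $T_i'-T_i>(s+1)r$, then

$$M(n)-M'(n)>M'(n+sr)-M'(n).$$

By Lemma 2 and Chebyshev's inequality, this event has probability at most $Ks^{-1/2}$. The number of survivors in a cell has bounded second moment. By Cauchy–Schwarz, the expected number of such indices $i$ per cell is at most $Ks^{-1/4}$. Since $P(T_J>2Jr)\le2/J$, symmetry gives

$$\frac1J\sum_{i\le J}P\big(|T_i-T_i'|>(s+1)r\big)\le Ks^{-1/4}$$

for $s\le J^2$. For larger $s$, the same bound follows from Markov's inequality. Now use $e_i\le H(T_i-T_i')$ and (2) with $t=p$. ∎

*Lemma 4:* If $N$ is a bounded random length independent of $(X,\omega)$, then

$$\beta EN+H(M(N)|\omega)\le H(Y^{[N]})\le\beta EN+H(M(N))+K. \tag{9}$$

*Proof:* Cut from $X$ a sequence of $Q$ consecutive pieces whose lengths $N_i$ are independent copies of $N$. Let $V_i$ be their output lengths, and put $m=\lfloor Qp\,EN\rfloor$. By (3),

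$$QH(Y^{[N]})\ge H(Y_1^m)+H(V_1^Q|X,\omega)-o(Q).$$

Also $H(V_i|X,\omega,V_1^{i-1})\ge H(V_i|X,\omega,N_1^{i-1})=H(M(N)|\omega)$. Letting $Q\to\infty$ proves the left inequality.

For the right inequality we follow the lower-bound argument of [3], and concatenate $Q$ independent copies of $X_1^N$. Hiding their output lengths loses at most $QH(M(N))$ bits. By (1), the remaining mutual information is at most $QC\,EN+o(Q)$. Hence $I(X,N;Y^{[N]})\le C\,EN+H(M(N))$, and (7) completes the proof. ∎

## III. The First Lower Bound

In this section $d$ is fixed, and $K$ may depend on it.

*Theorem 1:* For every $0<d<1$ there is a constant $K=K(d)$ such that, for all $L\ge2$,

$$C_3-C\ge C_4-C\ge\frac{\log\log L-K}{L}.$$

The transmitter will cut a short piece of random length out of $X$. This costs a bounded amount of information. The cut resembles a burst of channel deletions, so the output length carries entropy that the contents of the output cannot predict.

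*Proof:* We may assume that $L$ is large. Put

$$\ell=\lfloor L/2\rfloor,\qquad G=\left\lfloor\frac{\log L}{2\log(1/d)}\right\rfloor .$$

Choose $J$ and $g$ independently and uniformly in $\{1,\dots,\ell\}$ and $\{1,\dots,G\}$. Transmit $X_1^{L+g}$ with the positions $J+1,\dots,J+g$ removed, and call the output $\tilde Y$. Applying (7) to the two remaining parts, the entropy of $\tilde Y$ given the input is at most $L\gamma+K$. It thus suffices to prove

$$H(\tilde Y)\ge L\beta+\log G-K. \tag{10}$$

Apply the construction to $Q$ consecutive pieces of the same process $X$, with independent choices $(J_i,g_i)$. Let $\tilde\omega$ be $\omega$ set to zero on the $Q$ gaps. Let $\mathbf Y$ and $\tilde{\mathbf Y}$ be the total outputs of the pieces under $\omega$ and $\tilde\omega$, and let $V_i$ be the output lengths under $\tilde\omega$. Then

$$QH(\tilde Y)\ge H(\tilde{\mathbf Y})+H(V_1^Q|\tilde{\mathbf Y}). \tag{11}$$

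We bound the first term. Let $A_i$ and $B_i$ be the values of $M$ just before and at the end of the $i$-th gap. Let $Z_i$ be the $\omega$-output of that gap. The triple $(\tilde{\mathbf Y},A_1^Q,Z_1^Q)$ determines $(\mathbf Y,A_1^Q,B_1^Q)$. By (3),

$$H(\tilde{\mathbf Y})+H(A_1^Q)+H(Z_1^Q)\ge Q\beta(L+Eg)+H(A_1^Q,B_1^Q|X,\omega)-o(Q).$$

The increments of $A_i$ lie in $[0,2L]$, so $H(A_1^Q)\le Q\log(2L+1)$. By (9), $H(Z_i)\le\beta Eg+\log G+K$.

A position $n$ is determined by $\omega$, $M(n)$, and $n-T_{M(n)}$. When $n$ is independent of $\omega$, the last variable has bounded mean and hence bounded entropy. The endpoints of the gaps determine all the pairs $(J_i,g_i)$. Therefore

$$H(A_1^Q,B_1^Q|X,\omega)\ge Q(\log\ell+\log G-K).$$

Combining these estimates gives

$$H(\tilde{\mathbf Y})\ge Q(L\beta-K)-o(Q). \tag{12}$$

We turn to the second term in (11). Given $g_1^Q$, the pieces of $\tilde\omega$ are independent. Relative to the IID law, a piece with gap length $g$ has density

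$$\frac{d^{-g}}{\ell}\sum_{j=1}^{\ell}\mathbf 1\{\text{positions }j+1,\dots,j+g\text{ are deleted}\}.$$

Its second moment under the IID law is at most $1+2Gd^{-G}/\ell\le2$. Each piece thus contributes at most one bit of relative entropy, and $I(g_1^Q;\tilde\omega)\le Q$.

Given $\tilde\omega$ and $V_1^Q$, the end of a piece is determined by its distance from the last survivor. In any interval ending there, at least half the positions lie outside the gaps. This distance is therefore at least $t$ with probability at most $d^{t/2}$, and $H(g_1^Q|\tilde\omega,V_1^Q)\le KQ$.

Finally, $\tilde{\mathbf Y}$ is determined by $X$, $\tilde\omega$, and the total length of the pieces, whose entropy is $o(Q)$. Hence

$$H(V_1^Q|\tilde{\mathbf Y})\ge H(g_1^Q|\tilde\omega)-H(g_1^Q|\tilde\omega,V_1^Q)-o(Q)\ge Q(\log G-K)-o(Q).$$

Together with (11) and (12), this proves (10). ∎

## IV. The Second Lower Bound

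When $p$ is small, an input can be shortened at little cost by discarding bits at random. This allows a much larger variation in length than a single gap does. Two lemmas control the cost. From here on, all constants are again absolute, and $h$ is the binary entropy function.

*Lemma 5:* Let $0<p<q\le1/2$ and $\theta=(q-p)/(1-p)$. Then

$$c(q)-c(p)\le\theta+h(\theta). \tag{13}$$

If $p=q/2$, then also $c(q)-c(p)\le Kq$.

*Proof:* We use repetition before the channel, as in [2] and [10]. Let $X$ be optimal for $q$, and set $\tau=\theta/q<1$. Repeat each bit $j\ge1$ times with probability $(1-\tau)\tau^{j-1}$, and transmit with survival probability $p$.

By composing generating functions, a bit of $X$ is received $j\ge1$ times with probability $q(1-\theta)\theta^{j-1}$. The output is thus $\hat Y_j=X_{\hat T_j}$, where the increments $\hat T_{j+1}-\hat T_j$ are independent. Each is zero with probability $\theta$, and otherwise geometric with parameter $q$ on $\{1,2,\dots\}$.

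Let $Z_j$ indicate that $\hat T_{j+1}=\hat T_j$, and write $Z=Z_1^{m-1}$. Given $Z$, the repetitions can be removed, leaving the channel with survival probability $q$. Hence $I(X;\hat Y_1^m|Z)=(1-\theta)mc(q)+o(m)$. On the other hand, (3) gives $I(X;\hat Y_1^m)\le mc(p)+o(m)$. It follows that

$$c(q)-c(p)\le\theta+\liminf_m\frac1mI(Z;\hat Y_1^m|X). \tag{14}$$

Bounding the last mutual information by $H(Z)$ proves (13).

Now let $p=q/2$, so that $q/2\le\theta\le q$. Take $m$ odd, and reveal $\hat T_1,\hat T_3,\dots,\hat T_m$. The pairs $(Z_{2i-1},Z_{2i})$ become conditionally independent. By stationarity, the last term in (14) is at most

$$h(\theta)-\tfrac12H(Z_1,Z_2|X,\hat T_1,\hat T_3,\hat Y_2). \tag{15}$$

Consider the event $(Z_1,Z_2)=(1,0)$. On it, $\Delta=\hat T_3-\hat T_1$ is geometric with parameter $q$. Let $\nu$ count the occurrences of $X_{\hat T_1}$ in $[\hat T_1,\hat T_3)$. Since $\theta\le q$, each of these positions is at least as likely a posteriori to be $\hat T_2$ as the true one. The posterior probability of $(1,0)$ is therefore at most $1/\nu$.

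Among $\Delta$ consecutive positions, at most $2j$ see their own symbol at most $j$ times in the window of length $\Delta$ starting there. Indeed, such a position is one of the last $j$ occurrences of its symbol. Stationarity gives $P(\nu\le j|\Delta)\le2j/\Delta$. Also $P(\Delta\le j)\le jq$. Thus $E\log\nu\ge\log(1/q)-K$.

The event $(0,1)$ is handled with windows running backward. Hence (15) is at most $h(\theta)-\theta(1-\theta)(\log(1/q)-K)\le Kq$. ∎

We return to the input $X$ that is optimal for $p$. Let $I_n(q)$ be the mutual information obtained when $X_1^n$ is sent with survival probability $q$.

*Lemma 6:* Let $p\le1/4$, and let $\mu=np$ exceed a suitable absolute constant. If $|q-p|\le p/(\sqrt\mu\log\mu)$, then

$$p^2|I_n''(q)|\le K\mu\log^4\mu .$$

*Proof:* Let $u(r,m)\le m$ be the mutual information between $X_1^r$ and a uniformly chosen subsequence of length $m$. Then $I_r(q)=E\,u(r,W)$, with $W\sim\mathrm{Bin}(r,q)$.

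Split $r=r_1+r_2$. Given $W$, the division of the survivors between the two parts has a law independent of $q$. Revealing this division cannot reduce the mutual information, and makes the two outputs independent given $X$. Consequently

$$\Phi(q):=I_{r_1}(q)+I_{r_2}(q)-I_r(q)=E\,\varphi(W),\qquad0\le\varphi(m)\le m,$$

where $\varphi$ does not depend on $q$. By (1) and (4), $\Phi(p)\le K\log\mu$ for $r\le n$.

Starting from $n$, split each piece as evenly as possible while $rp\ge4$. This expresses $I_n$ as a sum of functions $I_r$ at the leaves, minus a sum of functions $\Phi$. Every piece has $\nu:=rp\ge1$. The leaf functions have the same form as $\Phi$ and obey the same bound at $p$, so they can be treated in the same way.

Differentiating the binomial weights gives $\Phi''(q)=E[\varphi(W)S]$, where

$$S=\left(\frac{W-rq}{q(1-q)}\right)^2-\frac W{q^2}-\frac{r-W}{(1-q)^2}.$$

Fix a large absolute constant $A$. On the range $|W-\nu|\le A\sqrt\nu\log\mu$, we have $p^2|S|\le K\nu\log^2\mu$. On the same range, concavity of the log-likelihood bounds the ratio of the binomial weights at $q$ and $p$ by

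$$\exp\frac{(W-\nu)(q-p)}{p(1-p)}\le K.$$

Since $\varphi\ge0$, this range contributes at most $K\nu\,\Phi(p)\log^2\mu$ to $p^2|\Phi''(q)|$. Its complement has probability at most $\mu^{-6}$ by Bernstein's inequality. As $E(Wp^2S)^2\le K\nu^4$, the complement contributes at most $K$.

Each piece therefore contributes at most $K\nu\log^3\mu$. The values of $\nu$ on one level sum to at most $\mu$, and there are at most $K\log\mu$ levels. ∎

*Theorem 2:* There is an absolute constant $K$ such that, whenever $\lambda=pL\ge4$,

$$L(C_4-C)\ge\tfrac12\log\min\{\lambda,p^{-2}\}-3\log\log\lambda-K.$$

In particular, if also $p\le L^{-1/3}$, then

$$H(V)-3\log\log\lambda-K\le L(C_4-C)\le H(V). \tag{16}$$

*Proof:* Put $\Lambda=\log\lambda$ and $w=\lfloor\min\{\sqrt\lambda,1/p\}/\Lambda^3\rfloor$. We may assume that $w\ge2$ and that $\lambda$ is large, since otherwise (1) suffices. In particular $p\le1/16$.

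Let $r=\lceil1/p\rceil$, and let $N$ be uniform on $\{L+jr:0\le j<w\}$. For each value $n$ of $N$, set $q_n=pL/n$, so that

$$0\le p-q_n\le2pw/\lambda .$$

Let $Y'$ be the output of $X_1^N$ at survival probability $q_N$.

We first simulate this channel with $L$ input bits. Keep each bit of $X_1^N$ with probability $L/N$. Sending the resulting string with survival probability $p$ produces $Y'$. The length of that string has mean $L$ and variance at most $2w/p\le2/p^2$.

Truncate the string, or pad it with zeros, to length $L$. Under a common deletion pattern, this changes only a suffix of the output, of expected length at most $\sqrt2$. By (3),

$$F(L)+K\ge I(X,N;Y')=I(N;Y')+E\,I_N(q_N). \tag{17}$$

We compare the two terms with their counterparts for $Y^{[N]}$. By Pinsker's inequality applied to the deletion patterns, the laws of $(N,Y')$ and $(N,Y^{[N]})$ are at total variation distance $t\le Kw/\sqrt\lambda$. They are mixtures with a common component of weight $1-t$. Their conditional entropies of $N$ thus differ by at most $t\log w+1\le K$, and

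$$I(N;Y')\ge I(N;Y^{[N]})-K. \tag{18}$$

For the second term, let $\eta=p/(\sqrt\lambda\,\Lambda^2)$. From (1), (4), and (13),

$$I_n(p+\eta)-I_n(p)\le n\eta c(p)+K\lambda\eta\log(1/\eta)+K\Lambda .$$

Lemma 6 applies throughout $[q_n,p+\eta]$. Taylor's formula gives

$$I_n'(p)\le nc(p)+K\lambda\log(1/\eta)+K\Lambda/\eta .$$

Using Taylor's formula again, together with $n(p-q_n)c(p)=(n-L)C$, we find

$$I_n(q_n)\ge I_n(p)-(n-L)C-K\left(pw\log\frac1\eta+\frac{w\Lambda^3}{\sqrt\lambda}+\frac{w^2\Lambda^4}{\lambda}\right). \tag{19}$$

The choice of $w$ makes all three terms in parentheses bounded. For the first, put $x=p\sqrt\lambda$ and note that $pw\le\min\{x,1\}/\Lambda^3$ and $\log(1/\eta)\le\log(1/x)+K\Lambda$.

It remains to bound $I(X,N;Y^{[N]})$. Two values of $N$ that differ by $jr$ give the same $M(N)$ with probability $(1-p)^{jr}\le e^{-j}$. By Jensen's inequality, $H(N|M(N),\omega)\le K$. Hence $H(M(N)|\omega)\ge\log w-K$, and (7) and (9) yield

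$$I(N;Y^{[N]})+E\,I_N(p)\ge C\,EN+\log w-K.$$

With (17)–(19), this gives $F(L)\ge LC+\log w-K$, which is the first claim. If $p\le L^{-1/3}$, then $\lambda\le p^{-2}$, and (16) follows from (1). ∎

## V. The Third Lower Bound

We now consider all four bounds of [3]. Let $f(n,R)$ be the capacity of the channel that keeps a uniformly chosen set of $R$ out of $n$ input bits. It is nonincreasing in $n$ [3, Lemma 1]. The first three genie-aided capacities are

$$C_1=\frac{d}{D+1}E\,f(n,n-D),\qquad C_2=\frac{p}{R+1}E[f(n,R)+1],\qquad C_3=\frac1LE\,f(L,V).$$

Here $n+1$ is the position of the $(D+1)$-th deletion in $C_1$, and of the $(R+1)$-th survivor in $C_2$. The computable versions of the first two use blocks of at most $L$ bits. They require $D,R\le L$ and satisfy

$$C_1^*\ge C_1,\qquad C_2^*\ge p\,\frac{f(L,R)+1}{R+1}. \tag{20}$$

The quantities $C_1,C_2,C_4$ do not increase when $D+1,R+1,L$, respectively, is replaced by a multiple, because the genie then reveals less.

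Let $U(L)$ be the infimum of $B/p$ over all $0<p<1$, all $B\in\{C_1^*,C_2^*,C_3,C_4\}$, and all parameters that use blocks of at most $L$ bits. Since $c_*\le C/p\le B/p$, the number $U(L)$ is the best upper bound on $c_*$ that these bounds supply.

*Lemma 7:* For all $0<p<1$,

$$c_*+ap\le c(p)\le c_*+Kp .$$

*Proof:* For $p\le1/2$, the upper bound follows by summing the second part of Lemma 5 over $p,p/2,p/4,\dots$. For $p>1/2$ it is trivial.

For the lower bound, it suffices to prove $c(2p)\ge c(p)+ap$ for $p<1/2$. Let $X$ be optimal for $p$. Keep the bits of $X_1^N$ according to independent fair indicators $\xi_i$, and send the kept bits with survival probability $2p$. The overall pattern is $\omega$ and the output is $Y^{[N]}$. By (1) and (4),

$$Np\,c(2p)+o(N)\ge I(X,\xi;Y^{[N]})\ge Np\,c(p)+I(\xi;X,Y^{[N]}). \tag{21}$$

Draw $\omega'$ as in Lemma 2, using fresh randomness. Consider a window of $n=\lceil\ell/p\rceil$ positions, where $\ell$ is a large absolute constant. Let $S,W,W'$ count the ones of $\xi,\omega,\omega'$ in the window. Lemma 2 and Cauchy–Schwarz give

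$$E|W-W'|\le\ell^{1/4}+K\ell^{1/2-1/16}.$$

On the other hand, $W'$ is binomial, so $E|W'-np|\ge a\sqrt\ell$. For $\ell$ large, the sign $\sigma$ of $W'-np$ therefore satisfies $E[\sigma(W-np)]\ge a\sqrt\ell$. Since

$$E[S-n/2\mid X,\omega,\omega']=\frac{W-np}{2(1-p)},$$

we have $\kappa:=E[\sigma(S-n/2)]\ge a\sqrt\ell$. The variational formula for relative entropy and Hoeffding's lemma now give

$$I(S;X,Y^{[N]})\ge I(S;\sigma)\ge\sup_t\,(t\kappa-t^2n/8)=2\kappa^2/n\ge ap .$$

The counts $S$ of disjoint windows are independent. Thus $I(\xi;X,Y^{[N]})\ge\lfloor N/n\rfloor ap$. Substituting in (21) and letting $N\to\infty$ proves the claim. ∎

*Lemma 8:* For all $L\ge1$ and $0\le R\le L$,

$$f(L,R)\ge c_*R+a\frac{R^2}{L}+\frac12\log(R+1)-K. \tag{22}$$

*Proof:* Assume $R\ge1$. Put $p=R/(2L)$ and $m=R+1$, and let $X$ be optimal for $p$. For every $n$,

$$P(T_m=n+1)=p\,P(\mathrm{Bin}(n,p)=R)\le Kp/\sqrt m .$$

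Here we use Chebyshev's inequality when $np<R/2$, and the usual bound on the largest binomial probability otherwise. Hence $H(T_m)\ge\log(\sqrt m/p)-K$. Stationarity gives $H(Y_1^m)\ge m\beta/p$, so (8) implies

$$I(X,T_m;Y_1^m)=H(Y_1^m)-H(Y_1^m,T_m|X)+H(T_m)\ge mc(p)+\tfrac12\log m-K .$$

Dropping $Y_m$ loses at most one bit. Given $T_m=n+1$, the string $Y_1^R$ is a uniformly chosen subsequence of $X_1^n$. If $n\ge L$, it can be produced by first choosing $L$ of the $n$ bits and then $R$ of those. Since $P(T_m\le L)\le2/R$, conditioning on this event and its complement gives

$$I(X,T_m;Y_1^R)\le f(L,R)+3 .$$

Lemma 7 completes the proof. ∎

*Theorem 3:* There are absolute constants $a,K>0$ such that, for all sufficiently large $L$,

$$a\sqrt{\frac{\log L}{L}}\le U(L)-c_*\le K\sqrt{\frac{\log L}{L}} .$$

The upper estimate is attained by $C_4$ at $p=\sqrt{\log L/L}$.

*Proof:* Put $\varepsilon=\sqrt{\log L/L}$ and $\mu=\varepsilon L$. Then $(\log\mu)/\mu$ has the same order as $\varepsilon$. At $p=\varepsilon$, (1) and Lemma 7 give

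$$C_4/p\le c_*+K\varepsilon+K(\log\mu)/\mu\le c_*+K\varepsilon .$$

We turn to the lower estimate. If $p\ge\varepsilon$, every upper bound $B$ satisfies $B/p\ge c(p)\ge c_*+a\varepsilon$. Suppose then that $p<\varepsilon$.

For $C_4$, replace the block length by a multiple whose mean output length $\lambda$ lies in $[\mu,2\mu]$. Since $p^{-2}\ge\mu$, Theorem 2 gives $C_4/p\ge c_*+a(\log\mu)/\mu$. This also covers $C_3$, as $C_3\ge C_4$.

For $C_1^*$, the number $R=n-D$ of survivors per block has mean $(D+1)p/d\le4\mu$. Replace $D+1$ by a multiple for which this mean lies in $[4\mu,8\mu]$. The variance of $R$ is at most twice its mean, so $E\log(R+1)\ge\frac12\log\mu$. By (22),

$$\frac{C_1^*}{p}\ge\frac{E\,f(n,R)}{ER}\ge c_*+a\frac{\log\mu}{\mu}.$$

For $C_2^*$ with $R\ge\mu$, (20) and (22) give $C_2^*/p\ge c_*+aR/L\ge c_*+a\varepsilon$. If $R<\mu$, we use instead

$$\frac{C_2^*}{p}\ge\lim_{n\to\infty}\frac{f(n,R)+1}{R+1}.$$

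The right side is the limit of $C_2/p$ as $p\to0$. It therefore does not increase when $R+1$ is replaced by a multiple in $[\mu,2\mu+1]$. By (22), it is at least $c_*+a(\log\mu)/\mu$. ∎

## VI. Discussions on the Proposed Lower Bounds

By Theorem 3, estimating $c_*$ to within $\delta$ by these four bounds requires blocks of length $\Theta(\delta^{-2}\log(1/\delta))$. This applies to the computations in [6] and [7], which estimate $C_3$ from above.

Inequality (22) displays the two competing errors. A block with few survivors pays order $(\log R)/R$ per received bit for its revealed boundaries. A block with many survivors pays order $R/L$ because its deletion probability is too far from one. The two balance when $R$ is of order $\sqrt{L\log L}$.

Fertonani and Duman suggested that the entropy of the side information governs the looseness of a bound. Theorem 2 makes this exact to first order for $C_4$, when $p\le L^{-1/3}$ and $pL\to\infty$. It also bears on their lower bound $C_4-H(V)/L$, which they presented as a by-product. In this range that bound has error $O(\log\log(pL)/L)$, so it is asymptotically closer to capacity than $C_4$ is.

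Two questions remain open. At fixed $d$, we have only placed $L(C_4-C)$ between $\log\log L-O(1)$ and $\frac12\log L+O(1)$. In Theorem 3, we have shown that $C_4$ attains the optimal order, but not whether the other three bounds do.

## VII. Conclusions

We have proved lower bounds on the error of the genie-aided bounds of [3]. They determine the order of the best error in the high-deletion constant, and the leading term of $C_4-C$ when $p\le L^{-1/3}$ and $pL\to\infty$. They also show that, at every fixed deletion probability in $(0,1)$, $C_3$ and $C_4$ converge more slowly than $1/L$. All three results rest on the alignment property in Lemma 2.

## References

[1] R. L. Dobrushin, "Shannon's theorems for channels with synchronization errors," *Probl. Inf. Transm.*, 1967.

[2] M. Mitzenmacher and E. Drinea, "A simple lower bound for the capacity of the deletion channel," *IEEE Trans. Inf. Theory*, 2006.

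[3] D. Fertonani and T. M. Duman, "Novel bounds on the capacity of the binary deletion channel," *IEEE Trans. Inf. Theory*, 2010; arXiv:0810.0785.

[4] M. Dalai, "A new bound for the capacity of the deletion channel with high deletion probabilities," arXiv:1004.0400.

[5] M. Rahmati and T. M. Duman, "A note on the deletion channel capacity," arXiv:1211.2497.

[6] I. Rubinstein and R. Con, "Improved upper and lower bounds on the capacity of the binary deletion channel," arXiv:2305.07156.

[7] M. Pinto and J. Ribeiro, "Improved capacity upper bounds for the deletion channel using a parallelized Blahut-Arimoto algorithm," arXiv:2604.05867.

[8] Ö. Soysal, "A new upper bound on the binary deletion channel capacity," arXiv:2609.13351.

[9] D. Papailiopoulos, "Binary deletion channel capacity to within one hundredth of a bit," arXiv:2609.19412.

[10] A. Aghajan and T. M. Duman, "Lower bounds on deletion channel capacity in the high-deletion regime via channel composition," arXiv:2611.36585.

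[11] B. Isik, F. Pernice, and T. Weissman, "Upper bounds on the rate of uniformly-random codes for the deletion channel," arXiv:2210.07437.

[12] Y. Peres and A. Zhai, "Average-case reconstruction for the deletion channel: subpolynomially many traces suffice," arXiv:1708.00854.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
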